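# Tight Bounds on Proof Length for Planning with Symmetric Nogoods and a Fixed Binarized Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-Boolean planner for a binarized neural network (BNN) transition model can copy learned constraints between time steps. We ask how much these symmetric nogoods can shorten a proof when the problem is fixed and only the horizon $H$ grows. We count lines in cutting planes with a time shift rule and no new variables. Infeasibility can always be proved in $O(\log H)$ lines. Optimality can always be proved in $O(H/\log H)$ lines, and for one fixed problem this is tight. Between these rates lies an infinite hierarchy: for every $k\ge1$, some fixed problem has shortest optimality proofs of length $\Theta(H^{1/(k+1)})$. The lower bounds allow arbitrary coefficients and saturation, and hold even if additions and shifts are free. A rule for case splitting on one variable brings every fixed problem down to $O(\log H)$ lines.

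**Keywords:** automated planning · binarized neural networks · cutting planes · symmetry · proof complexity

## 1 Introduction

A planner that works with a learned transition model has two tasks. It must find a good plan, and it must show that no better plan exists. When the model is a binarized neural network (BNN), both tasks can be expressed by a 0–1 integer program with one copy of the network per time step [19].

Say, Devriendt, Nordström and Stuckey [18] solve this program with the pseudo-Boolean solver RoundingSat [8]. For long horizons they add *symmetric nogoods*: a constraint derived from the transition constraints alone may be moved forwards or backwards in time. They observe large but uneven gains, and leave open how these gains relate to the nogoods derived.

In this paper, we ask what the technique can achieve in principle. If the problem is fixed and the horizon $H$ increases, how many inferences must still be made? Since constraints about intervals can be copied and joined, one might expect $O(\log H)$ inferences to be enough.

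We show that this is true for proving infeasibility and false for proving optimality. In cutting planes with time shifts and no new variables, the worst growth rate for a fixed problem is exactly $\Theta(H/\log H)$. Each of the rates $\Theta(H^{1/2}),\Theta(H^{1/3}),\dots$ also occurs. All of our hard problems need $\Theta(H)$ lines without shifts, so we determine their gain from symmetry up to a constant factor. We also identify two sources of the difficulty. Logarithmic proofs exist if ignoring the initial and goal states raises the optimal reward by only $O(1)$. They also exist if a case split inside an inequality can be made in one step.

Our results count inferences and are not statements about running time, since the model has $\Theta(H)$ constraints and a line may be long. Hidden constants depend on the problem and can be exponential in its size. The upper bounds hold for every BNN. The hard problems use global constraints together with a fully connected BNN that has no hidden layer.

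Section 2 defines the planning problem and the proof system. Section 3 proves the general upper bounds, and Section 4 constructs the hard problems. Section 5 establishes the hierarchy and Section 6 the worst-case lower bound. Section 7 discusses related work and open questions.

## 2 Planning with Symmetric Nogoods

We first recall the model used in [18, 19], and then express symmetric nogoods as a proof rule.

### 2.1 Problem Definition

A *domain* $\Pi$ is a planning problem without its horizon. It consists of $n$ binary state variables, binary action variables, linear global constraints, a BNN transition function, an initial state $V$, linear goal constraints and a linear reward. All coefficients are integers.

**Decision Variables.** The vectors $Y_t$, $X_t$ and $Z_t$ hold the state, the action and the neuron outputs at time $t$.

**Step Constraints.** For each $t\in\{1,\dots,H\}$, the model contains:

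- the bounds $0\le v\le1$ on the variables in $Y_t,X_t,Z_t,Y_{t+1}$;
- the global constraints on $(Y_t,X_t)$;
- equalities between the input layer and $(Y_t,X_t)$, and between the output layer and $Y_{t+1}$;
- for every non-input neuron with output $z$, bias $\beta$, inputs $z_1,\dots,z_f$ and weights $\omega_i\in\{-1,1\}$, the inequalities
$$(\beta-f)(1-z)\ \le\ \beta+\sum_i\omega_i(2z_i-1)\ \le\ (\beta+f+1)z-1 .$$

**Side Constraints.** These are $Y_1=V$, the goal constraints on $Y_{H+1}$, and the reward bound $\sum_{t=1}^H R_t\ge\theta$. Here $R_t$ is the reward of $(Y_{t+1},X_t)$ and $\theta$ is an integer.

We write $\Pi(H,\theta)$ for the whole system. A *trajectory* is a 0–1 solution of the step constraints, and may start in any state. A *plan* is a trajectory from $V$ to a goal state. To prove that reward $\theta-1$ is optimal, one must refute $\Pi(H,\theta)$.

### 2.2 Cutting Planes with Time Shifts

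A *refutation* is a sequence of integer linear inequalities, called *lines*, that ends in $0\ge1$. Its *length* is the number of lines. Each line is an input constraint or is obtained by one of the following rules.

1. **Addition.** Take a nonnegative integer combination of two earlier lines.
2. **Division.** From $M\,c\cdot z\le b$, with $c$ integral and $M$ a positive integer, derive $c\cdot z\le\lfloor b/M\rfloor$.
3. **Saturation.** Write a line with nonnegative coefficients on literals ($v$ or $1-v$) as $\sum_{\ell\in\Lambda}a_\ell\ell+P\ge A$. Here $A>0$, and $\Lambda$ contains the *saturated* literals, whose coefficients exceed $A$. Derive $A\sum_{\ell\in\Lambda}\ell+P\ge A$.
4. **Shift.** In a symmetric line with window $[l,u]$, add $\Delta$ to every time index, provided that $[l+\Delta,u+\Delta]\subseteq[1,H]$.

A line is *symmetric* if its derivation uses no side constraint, and *asymmetric* otherwise. A step constraint for time $t$ has window $[t,t]$. Rules 1–3 assign the smallest interval containing the windows of their premises, and rule 4 moves the window by $\Delta$.

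Rules 1 and 2 form cutting planes [6]. Division that also rounds coefficients is a sequence of additions followed by one division. Windows play the role of the marker literals in [18]. The strategies **All** and **Propagate** of that paper differ in which shifts they make, and our lower bounds allow all shifts for free.

Rules 1 and 2 are complete: from a system that includes the variable bounds, they derive every integer inequality satisfied by its 0–1 solutions [4]. We use this only for fixed implications, each of which therefore costs $O(1)$ lines.

## 3 Upper Bounds for All Domains

In this section, we construct refutations for an arbitrary domain. They do not use saturation. Their main expense is the following operation.

**Lemma 1.** *Let $F$ be an integer affine form, $v$ a variable, and $M\ge1$ and $g\ge0$ integers. From $F\le Mv$, $F\le M(1-v)$ and $F\le g$, one can derive $F\le0$ in $O(1+g)$ lines.*

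*Proof.* Suppose we have $F\le j$ with $j\ge1$. Adding $M-1$ times this line to $F\le Mv$ gives $M(F-v)\le(M-1)j$, and hence $F-v\le j-1$. In the same way, $F-(1-v)\le j-1$. The sum is $2F\le2j-1$, and division gives $F\le j-1$. We repeat this for $j=g,\dots,1$. □

The *case split rule* derives $F\le0$ from $F\le Mv$ and $F\le M(1-v)$ in one line. It is available only where we say so.

**Theorem 1.** *Fix a domain $\Pi$, and let $\Pi(H,\theta)$ be unsatisfiable with $H\ge2$. It has a refutation of length*

- *(a) $O(\log H)$, if there is no plan of horizon $H$;*
- *(b) $O((1+g)\log H)$, if $g\ge0$ and every $H$-step trajectory has reward at most $\theta+g$;*
- *(c) $O(\log H)$, if the case split rule is allowed;*
- *(d) $O(H/\log H)$, in all cases.*

*Proof.* Let $d_t^s$ be the affine form giving the Hamming distance between $Y_t$ and the state $s$, and let $F_T=\sum_{t\le T}R_t$. A *table* $B$ assigns an integer or $-\infty$ to each pair of states. Its *spread* is the difference between its largest and smallest finite entries. We say that $B$ is *derived for length $T$* if we have the following symmetric lines, with windows inside $[1,T]$ and for some $M\ge1$:

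$$F_T\le B(s,s')+M(d_1^s+d_{T+1}^{s'})\qquad\text{for every finite entry,}\tag{1}$$

$$d_1^s+d_{T+1}^{s'}\ge1\qquad\text{for every entry }-\infty,\tag{2}$$

$$F_T\le\max B.\tag{3}$$

If we ever obtain the clauses (2) for all pairs, a contradiction follows in $O(1)$ lines, so we disregard this case. Let $E_T(s,s')$ be the largest reward of a $T$-step trajectory from $s$ to $s'$, or $-\infty$ if there is none. The table $E_1$ is derived in $O(1)$ lines.

**Joining Tables.** Define $(B\otimes B')(s,s'')=\max_{s'}\bigl(B(s,s')+B'(s',s'')\bigr)$. Suppose that $B$ and $B'$ are derived for lengths $T$ and $T'$, where $T+T'\le H$, and that their spreads sum to $\tau$. We claim that any table $B''\ge B\otimes B'$ can be derived for length $T+T'$ in $O(1+\tau)$ lines.

Shift the lines of $B'$ by $T$ and add the two bounds (3), obtaining

$$F_{T+T'}\le\max B+\max B'.\tag{4}$$

Fix $s$ and $s''$. If $(B\otimes B')(s,s'')=-\infty$, the clause (2) follows from the given clauses in $O(1)$ lines. Adding a multiple of it to (4) gives (1) for any finite value of the entry.

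Otherwise, for each middle state $s'$ we obtain
$$F_{T+T'}\le B''(s,s'')+M'(d_1^s+d_{T+1}^{s'}+d_{T+T'+1}^{s''}).$$
To do so, we add two lines (1), or add a multiple of a clause to (4), and use the variable bounds to reach a common $M'$. The right side of (4) is at most $B''(s,s'')+\tau$. Thus $2^n-1$ applications of Lemma 1 remove the middle state in $O(1+\tau)$ lines. Removing the two end states in the same way gives (3), which proves the claim.

Since $E_T\otimes E_{T'}=E_{T+T'}$, repeated squaring derives $E_T$ with $O(\log T)$ joins.

**Parts (a) and (c).** For (a), replace the reward by zero, so that every spread is zero. The table $E_H$ then costs $O(\log H)$ lines. It provides $d_1^V+d_{H+1}^s\ge1$ for every goal state $s$, which contradicts the initial and goal constraints in $O(1)$ lines.

For (c), every join costs $O(1)$ lines with the original reward. Since $E_H(V,s)<\theta$ for each goal state $s$, the table and the reward bound give the same clauses.

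**Part (b).** If the transition graph has no cycle, then (a) applies for all large $H$. Otherwise let $\lambda$ be the largest mean reward of a cycle. Let $\pi(s)$ be the maximum of reward minus $\lambda$ times length over all trajectories from $s$, including the empty one. This is finite, and
$$E_T(s,s')\le\lambda T+\pi(s)-\pi(s').$$

Following a best cycle shows that $\theta+g\ge\lambda H-O(1)$. We can therefore choose $0\le\kappa\le g+O(1)$ such that $\lambda H+\pi(s)-\pi(s')-\kappa<\theta$ for all $s,s'$. Put
$$B_T(s,s')=\max\bigl\{E_T(s,s'),\ \lfloor\lambda T+\pi(s)-\pi(s')-\kappa\rfloor\bigr\}.$$
These tables have spread at most $\kappa+O(1)$. They satisfy $B_T\otimes B_{T'}\le B_{T+T'}$, because a sum that uses a rounded term is an integer no larger than $\lambda(T+T')+\pi(s)-\pi(s'')-\kappa$.

The table $B_1$ follows from $E_1$ in $O(1)$ lines, so $B_H$ costs $O((1+g)\log H)$ lines. As $B_H(V,s)<\theta$ for every goal state $s$, we finish as in (c).

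**Part (d).** The spread of $E_T$ is $O(T)$, so repeated squaring derives it in $O(T)$ lines. Cut the horizon into $u=\lceil(\log_2H)/(2n)\rceil$ blocks whose lengths differ by at most one. Their tables cost $O(H/u+u)$ lines, including the shifts.

There are $2^{n(u+1)}=O(\sqrt H)$ sequences of states at the block boundaries. For each sequence we derive the clause that excludes it in $O(u)$ lines. If the sequence violates the initial state, the goal or a clause (2), we weaken a clause expressing that violation. Otherwise its table entries add up to the reward of a plan, which is less than $\theta$. We then add the lines (1) to the reward bound, equalize the coefficients and divide.

Resolving these clauses takes $O(\sqrt H)$ further lines. The total is $O(H/u+u\sqrt H)=O(H/\log H)$. □

## 4 Domains with a Hidden Invariant

In this section, we define the hard domains and the setting shared by both lower bounds.

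### 4.1 Construction

For $k\ge1$, the domain $\Pi_k$ is defined as follows.

1. The state consists of $p,q\in\{0,1\}^k$. We write $w=p\oplus q$.
2. The action consists of $p',q',x\in\{0,1\}^k$.
3. Every state and action bit is represented by two variables, which the global constraints require to be equal.
4. The BNN has no hidden layer and all biases are zero. Each output neuron for $p_i$ has weights $(1,1)$ on the pair representing $p'_i$, and weights $(1,-1)$ on every other pair. The outputs for $q_i$ are defined in the same way from $q'_i$.
5. Global clauses require $p'\oplus q'=p\oplus q$.
6. Global clauses require $w_1\ge x_1\ge w_2\ge x_2\ge\dots\ge w_k\ge x_k$.
7. The initial state is $p=q=0$, every state is a goal, and the reward is $x_k$.

Steps (3) and (4) use the pairing device of [18] to make a fully connected network copy $(p',q')$ into the next state. Step (5) keeps $w$ constant along each trajectory. Note that $w$ is not a variable of the model. By steps (6) and (7), every plan has $w=0$ and reward zero.

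The domain $\Pi_*$ is obtained from $\Pi_1$ by replacing $x$ with two action bits $r,r'$. Step (6) becomes $r+r'\le1+w$, again written as clauses, and the reward becomes $r+r'$. Its optimal reward is $H$.

Without shifts, the shortest refutations of $\Pi_k(H,1)$ and $\Pi_*(H,H+1)$ have length $\Theta(H)$. For the upper bound, we derive $p=q$ and bound the reward one step at a time. For the lower bound, deleting the constraints of any one step makes either system satisfiable.

*Example 1.* In $\Pi_1$, consider the fractional point with $p=q=1/2$ and $x=1/8$ at all times. It is an average of trajectories with $w=1$, so it satisfies every symmetric line. Its state coordinates are also an average of plans. Thus knowing $p=q$ at every time does not exclude this point, and a proof must use the integrality of individual state bits. □

### 4.2 Rounds and Copies

Given a refutation, we form a list of *rounds* $1,\dots,m$. The list starts with the $O(1)$ step constraints for time 1, which are rounds without a premise. It continues with the divisions and saturations in their order of appearance. The *copies* of a symmetric round are all its permitted shifts, including the zero shift. An asymmetric round is its own only copy. A copy *holds* at a point if its conclusion does.

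Two facts follow by induction over the refutation.

- **(F1)** Every copy of a symmetric round holds on the convex hull of the trajectories.
- **(F2)** The premise of any copy of round $j$ is a nonnegative combination of side constraints and conclusions of copies of earlier rounds. The last line is such a combination over all rounds.

In particular, no real point satisfies the side constraints and all copies. We will construct such a point whenever $m$ is small.

## 5 A Hierarchy of Growth Rates

In this section, we determine the shortest optimality proofs for $\Pi_k$.

**Theorem 2.** *For every fixed $k\ge1$, the system $\Pi_k(H,1)$ has a refutation of length $O(H^{1/(k+1)})$. Every refutation contains $\Omega(H^{1/(k+1)})$ divisions and saturations in total.*

### 5.1 Proof of the Upper Bound

Put $\rho=\lceil H^{1/(k+1)}\rceil$ and $x_i[J]=\sum_{t\in J}x_{t,i}$. A *link of length $\Delta$* is the set of clauses stating that $w$ is the same at times $1$ and $1+\Delta$. Links of lengths $\Delta$ and $\Delta'$ give one of length $\Delta+\Delta'$ in $O(1)$ lines, so any link costs $O(\log H)$ lines. A link of length $\Delta<H$ gives, in $O(1)$ lines and with windows inside $[1,1+\Delta]$,

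$$x_{1+\Delta,i+1}\le x_{1,i}\qquad(1\le i<k),\tag{5}$$

$$x_{1+\Delta,1}\le p_{1,1}+q_{1,1},\qquad x_{1+\Delta,1}\le2-p_{1,1}-q_{1,1}.\tag{6}$$

Suppose we have $x_{i+1}[1,T]\ge1$, and let $T'=\lceil T/\rho\rceil$. Cover $[1,T]$ by $\rho'\le\rho$ intervals of length $T'$, which are consecutive except that the last two may overlap in an interval $J$. Derive (5) for the offset of each interval and add the results. This takes $O(\rho+\log H)$ lines. By doubling, the sum of $T'$ consecutive shifts of the resulting line takes $O(\log H)$ more, and gives
$$x_{i+1}[1,T]+x_{i+1}[J]\le\rho'\,x_i[1,T'].$$
Doubling also gives $x_{i+1}[J]\ge0$. After addition and division we have $x_i[1,T']\ge1$.

We start from the reward bound and apply this $k-1$ times, obtaining $x_1[1,T]\ge1$ with $T\le\rho^2$. We remove the first $T\bmod\rho$ terms by deriving $x_{t,1}\le0$ for each of them from the initial state. At most $\rho$ blocks of length $\rho$ remain. Summing (6) over $\Delta<\rho$ gives, in $O(\rho)$ lines,
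$$x_1[1,\rho]\le\rho(p_{1,1}+q_{1,1}),\qquad x_1[1,\rho]\le\rho(2-p_{1,1}-q_{1,1}).$$

We now remove the blocks from left to right. Let the current block start at $t$, and let $W$ be the sum over the later blocks. We derive $p_{t,1}=q_{t,1}$ from the same equation at the previous block, using a link of length $\rho$. For the first block we use the initial state. Shifting the two lines above then gives
$$1-W\le2\rho\,p_{t,1},\qquad 1-W\le2\rho(1-p_{t,1}).$$
The lines $W\ge0$ for all blocks cost $O(\rho)$ lines together. Hence Lemma 1 with $g=1$ gives $W\ge1$ in $O(1)$ lines per block. After the last block, this line is $0\ge1$. □

### 5.2 Proof of the Lower Bound

We consider points with $q=p$ in which all variables representing the same bit agree. Every model variable then equals one of the *coordinates* $p_{t,i}$ or $x_{t,i}$. We give $p_{t,i}$ *level* 0 and $x_{t,i}$ level $i$. Put
$$h_i=2^{-2i-1}\quad(0\le i\le k),\qquad Q=1/h_k.$$

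**Averages of Trajectories.** Every point with $x=0$ and $p$ in the unit cube is an average of trajectories. For $1\le i\le k$, so is every point that

- is zero above level $i$,
- lies in $[0,2h_i]$ on level $i$, and
- is within $h_l/3$ of $h_l$ on each level $l<i$.

To see this, for $l=1,\dots,i$ choose $w=1^l0^{k-l}$ with probability $4^{-l}$ and take $p$ uniformly at random. In such a trajectory, the $x$-coordinates equal 1 below level $l$, are free on level $l$, and equal 0 above it. With the remaining probability, which exceeds $2/3$, choose $w=0$ and $x=0$, with $p=q$ free. The means of the free bits can be set independently. The attainable overall means include $[0,2h_i]$ on level $i$, $[2h_l/3,2h_l]$ on levels $1\le l<i$, and $[1/6,5/6]$ on level 0.

**Claiming Coordinates.** Write the conclusion of each copy as $c\cdot z\le b$ in the coordinates. The *targets* of a saturation are the coordinates $v$ of positive level for which $1-v$ is saturated. The targets of any other copy are the coordinates of positive level with $c_v>0$.

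Fix an order of the coordinates, and order the copies by round and then by shift. For a set $U$ of at most $Qm$ coordinates, we build a set $N(U)$. It initially contains $U$ and the coordinates $p_{1,1},\dots,p_{1,k}$. For $i=1,\dots,k$ in turn, call a copy *active at level $i$* if it is asymmetric or

$$\sum_{v\in N(U),\ \mathrm{level}(v)<i}|c_v|\ >\ \frac1{3Q}\sum_{\mathrm{level}(v)<i}|c_v|.\tag{7}$$

In order, each active copy *claims* its first $Q$ unclaimed targets of level $i$, or all of them if fewer remain. Claimed coordinates are added to $N(U)$. This construction has three properties.

**(P1)** *$|N(U)|=O(m^{k+1})$.* Let $n_i$ count its coordinates of level at most $i$, so that $1\le n_0\le Qm+k$. Summed over all shifts of one round, the left side of (7) is at most $n_{i-1}\sum_{\mathrm{level}(v)<i}|c_v|$. Each round therefore has at most $3Qn_{i-1}$ active copies at level $i$. Hence $n_i\le n_{i-1}+Qm+3Q^2mn_{i-1}$.

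**(P2)** *If $U\subseteq U'$, then $N(U)\subseteq N(U')$. If they agree below level $i$, then the claims on levels up to $i$ are identical.* The second statement is immediate. For the first, induction on the level shows that every copy active for $U$ is active for $U'$. Inclusion of the claimed sets is then preserved copy by copy. Indeed, a target among the first $Q$ unclaimed ones for $U$ is either already claimed for $U'$ or among the first $Q$ unclaimed ones for $U'$.

**(P3)** *A copy inactive at level $i$ holds at every point of the unit cube that is zero above level $i$, lies in $[0,2h_i]$ on level $i$, and equals $h_l$ outside $N(U)$ on each level $l<i$.* Reset all coordinates below level $i$ to their values $h_l$. They can now move by $1/(3Q)$ in either direction while the point remains an average of trajectories. By (F1), the slack is at least the right side of (7). Undoing the reset uses at most the left side of (7).

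**The Boxes.** Let $K_j(U)$ be the set of points $z$ such that

- $z_v=0$ if $v$ is an initial state coordinate or is claimed in one of the rounds $1,\dots,j$;
- every other $v\in N(U)$ ranges over $[0,1]$ on level 0 and over $[0,h_i]$ on level $i\ge1$;
- $z_v=h_{\mathrm{level}(v)}$ for $v\notin N(U)$.

These boxes are nonempty and shrink as $j$ increases. Suppose that $m\le\varepsilon H^{1/(k+1)}$, where $\varepsilon>0$ is a small constant and $H$ is large. By (P1), $|N(U)|\le H-Q$, so every box satisfies the side constraints. We prove by induction on $j$ that

$$\text{all copies of rounds }1,\dots,j\text{ hold on }K_j(U)\text{ whenever }|U|\le Q(m-j).$$

For $j=m$ and $U=\emptyset$, this contradicts (F2).

Fix such a set $U$ and a copy of round $j$. If the copy has a premise, then by induction and (F2) that premise holds on $K_{j-1}(U')$ whenever $|U'|\le|U|+Q$. Below, *claimed* means claimed for $U$ in rounds $1,\dots,j$. For a division, the premise is $c\cdot z\le\delta$ with $\lfloor\delta\rfloor=b$. Cases 1–3 cover divisions and step constraints, and Cases 4–5 cover saturations.

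*Case 1: the copy is active at a level with an unclaimed target.* It has then claimed $Q$ targets of that level. It must be a division, since a step constraint has at most one target per level. Given $z\in K_j(U)$, raise these $Q$ coordinates from zero to their upper limits. The point stays in $K_{j-1}(U)$, and $c\cdot z$ rises by at least 1. Thus $c\cdot z\le\delta-1<b$.

*Case 2: the copy is symmetric and Case 1 does not apply.* Let $i$ be the highest level with an unclaimed target, or 0 if there is none. Setting all coordinates above level $i$ to zero does not decrease $c\cdot z$. The new point satisfies the copy, by (F1) if $i=0$ and by (P3) otherwise.

*Case 3: the copy is an asymmetric division and Case 1 does not apply.* All its targets are claimed. Hence some maximizer $z$ of $c\cdot z$ over $K_j(U)$ is integral on $N(U)$. Form $U'$ by adding to $U$ a set of $Q$ coordinates $v\notin N(U)$ with $c_v\ne0$, or all of them if there are fewer.

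Move each added coordinate to 0 if $c_v<0$ and to 1 if $c_v>0$. The latter occurs only on level 0, and each move gains at least $1/Q$. Then set to zero all coordinates claimed for $U'$ in rounds $1,\dots,j$. This loses nothing, because the targets are already zero.

By (P2), the resulting point $z'$ lies in $K_j(U')$, so $c\cdot z'\le\delta$. Either $c\cdot z'\ge c\cdot z+1$, or $c\cdot z'$ is an integer that is at least $c\cdot z$. In both cases $c\cdot z\le b$.

*Case 4: the copy is a saturation with a target $v$, of level $i$.* If any target is claimed, then a saturated literal equals 1 and the conclusion holds. Otherwise the copy is inactive at level $i$. Write its conclusion as $P'\ge Av$, where $P'$ is a nonnegative combination of literals.

Given $z\in K_j(U)$, obtain $z'$ by doubling $z_v$ and setting the levels above $i$ to zero. No literal more than doubles. By (P3),
$$P'(z)\ge P'(z')/2\ge Az'_v/2=Az_v.$$

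*Case 5: the copy is a saturation without targets.* It suffices to check a vertex $z$ of $K_j(U)$. Let $\sigma$ be the sum of the saturated literals at $z$. The conclusion is trivial if $\sigma\ge1$, and follows from the premise if $\sigma=0$.

Suppose $0<\sigma<1$. No two saturated literals are complementary, and each nonzero one equals $h_l$, where $l$ is its level. There are therefore fewer than $Q$ nonzero ones. Add their coordinates to $U$ to obtain $U'$, and let $i$ be the lowest of their levels, so that $\sigma\ge h_i$.

Obtain $z'$ by setting these literals to zero, and then setting to zero the coordinates claimed for $U'$ in rounds $1,\dots,j$. Then $z'\in K_j(U')$ and all saturated literals vanish at $z'$. The premise gives $P(z')\ge A$.

By (P2), the second operation changes only levels above $i$. A literal that increases from $z$ to $z'$ is thus the complement of a saturated literal or of a coordinate above level $i$. Its value at $z$ is at least $1-\sigma$. It follows that
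$$P(z)\ge(1-\sigma)P(z')\ge(1-\sigma)A,$$
which is the conclusion at $z$. □

## 6 The Worst-Case Growth Rate

In this section, we show that Theorem 1(d) cannot be improved. The previous proof allowed $O(m)$ state bits to be fixed. Here we fix only $O(\log m)$ at a time.

**Theorem 3.** *Every refutation of $\Pi_*(H,H+1)$ contains $\Omega(H/\log H)$ divisions and saturations in total. Its shortest refutation therefore has length $\Theta(H/\log H)$.*

*Proof.* Suppose that $m\le\varepsilon H/\log H$, where $\varepsilon>0$ is a small constant and $H$ is large. We use coordinates $(p,e)\in\mathbb R^{H+1}\times\mathbb R^H$, with
$$q_t=p_t,\qquad r_t=p_t+e_t,\qquad r'_t=1-p_t+e_t.$$
Variables representing the same bit again agree. Each literal becomes $p_t$ or $1-p_t$, possibly with $\pm e_t$ added, and we call $t$ its *time*. The reward is $H+2\sum_te_t$. We write the conclusion of a copy as $a\cdot p+c\cdot e\le b$.

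The point $(p,0)$ is an average of trajectories for every $p\in[0,1]^{H+1}$. So is $(p,e)$ whenever

$$|p_t-\tfrac12|\le\tfrac14\quad\text{and}\quad|e_t|\le\tfrac14\qquad\text{for all }t.\tag{8}$$

Indeed, give weight $1/2$ to the point $(2p-\frac12,0)$. Give the other half to trajectories with $w=1$ and uniform $p$, in which $r_t$ and $r'_t$ both have mean $\frac12+2e_t$.

**Structured Sets.** For a nonempty set $\Gamma\subseteq\{0,1\}^{H+1}$, let $N(\Gamma)$ be the set of coordinates constant on $\Gamma$, and let $p^\Gamma$ be its mean. Call $\Gamma$ *structured* if $|N(\Gamma)|\le10\log_2(4m+4)$ and every assignment to $i$ other coordinates has probability at most $2^{-0.9i}$ in $\Gamma$. Outside $N(\Gamma)$, each mean is then within $1/8$ of $1/2$. Each assignment to two such coordinates has probability at least $1-3\cdot2^{-1.8}>1/8$.

Every set of at least $\nu=\lfloor2^H/(m+1)\rfloor$ points has a structured subset. To find one, choose a maximal partial assignment whose probability in the set is at least $2^{-0.9i}$, where $i$ is its size, and keep the points that extend it. Its probability is at most $(4m+4)2^{-i}$, which bounds $i$. Maximality gives the condition on the other coordinates.

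Let $\Omega_0=\{p\in\{0,1\}^{H+1}:p_1=0\}$. If round $j$ is symmetric, put $\Omega_j=\Omega_{j-1}$. Otherwise obtain $\Omega_j$ by removing the $\nu$ points with the largest values of $a\cdot p$, breaking ties arbitrarily, and let $\Gamma_j$ be a structured subset of the removed points. At least $\nu$ points remain in $\Omega_m$, so it has a structured subset too.

**The Fractional Points.** For a structured $\Gamma\subseteq\Omega_0$, call a copy *active* if it is asymmetric or $\sum_{t\in N(\Gamma)}|a_t|>\|a\|_1/4$. Averaging over shifts shows that each round has at most $4|N(\Gamma)|$ active copies.

Start with the times in $N(\Gamma)$ marked, and process the active copies in order of their rounds.

- A division or step constraint marks 16 unmarked times with $c_t\ne0$, or all of them if fewer remain.
- A saturation chooses, if possible, a saturated literal that is true at $(p,0)$ for some $p\in\Gamma$, and marks its time.

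Let $D_j(\Gamma)$ be the set of times marked after round $j$. It has size $O(m\log m)$. For small $\varepsilon$, both this size and $16(m+1)$ are at most $H/3$. Define
$$K_j(\Gamma)=\Bigl\{(p^\Gamma,e):\ \|e\|_\infty\le\tfrac1{16},\quad e_t=0\text{ on }D_j(\Gamma),\quad\sum_te_t\ge j+1\Bigr\}.$$
These sets are nonempty, shrink as $j$ increases, and satisfy the side constraints. We prove by induction that all copies of rounds $1,\dots,j$ hold on $K_j(\Gamma)$ for every structured $\Gamma\subseteq\Omega_j$. For $j=m$, this contradicts (F2).

Fix such a set $\Gamma$, a point of $K_j(\Gamma)$ and a copy of round $j$. By induction and (F2), its premise, if any, holds on $K_{j-1}(\Gamma)$. If the copy is asymmetric, define the *test point* $(p^{\Gamma_j},e^*)$, where $e^*$ is zero on $D_j(\Gamma)\cup D_{j-1}(\Gamma_j)$ and $1/16$ elsewhere. This point lies in $K_{j-1}(\Gamma_j)$. Since $\Gamma_j\subseteq\Omega_{j-1}$, it also satisfies the premise.

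*Case 1: the copy is inactive.* Reset $p_t$ to $1/2$ on $N(\Gamma)$. By (8) and (F1), the copy now has slack at least $\|a\|_1/8$. Undoing the reset uses at most $\frac12\sum_{t\in N(\Gamma)}|a_t|\le\|a\|_1/8$.

*Case 2: the copy is an active division or step constraint.* If it marked 16 times, it is a division. Set $e_t=\operatorname{sign}(c_t)/16$ at those times. The left side rises by at least 1, while $\sum_te_t$ falls by at most 1. The new point lies in $K_{j-1}(\Gamma)$ and satisfies the premise, so the original point satisfies the conclusion.

Otherwise $c$ vanishes outside $D_j(\Gamma)$, and we need $a\cdot p^\Gamma\le b$. For a symmetric copy this follows from (F1). For an asymmetric copy, the test point gives $a\cdot p^{\Gamma_j}<b+1$. By integrality, some $p\in\Gamma_j$ has $a\cdot p\le b$. No point of $\Omega_j$ has a larger value, so $a\cdot p^\Gamma\le b$.

*Case 3: the copy is an active saturation.* Suppose first that all saturated literals are false throughout $\Gamma$. Their times then belong to $N(\Gamma)$, so they vanish on $K_j(\Gamma)$, and the premise implies the conclusion.

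Otherwise let $\ell_0$ be the chosen literal, and let $\Phi=A\sum_{\ell\in\Lambda}\ell+P-A$ be the slack of the conclusion. Let $W$ be the total coefficient in $\Phi$ of the literals whose times are outside $D_j(\Gamma)$. If $e$ vanishes on $D_j(\Gamma)$ and $\|e\|_\infty\le1/16$, then

$$|\Phi(p,e)-\Phi(p,0)|\le W/16.\tag{9}$$

We claim that $\Phi(p,0)\ge-W/16$ for all $p\in\Gamma$. For a symmetric copy, this follows from (F1). If it fails for an asymmetric copy, then $\Phi(p,0)<-W/16$ throughout $\Gamma_j$, by the choice of the removed points. All saturated literals are therefore false throughout $\Gamma_j$, and so vanish at the test point. By (9), $\Phi$ is negative there. The test point then violates the premise, a contradiction.

Wherever $\ell_0$ is true, $\Phi(p,0)$ is at least the weighted sum of the literals counted in $W$. Each of these has a time outside $N(\Gamma)$ and different from the time of $\ell_0$. It is therefore true together with $\ell_0$ with probability at least $1/8$ in $\Gamma$. Averaging gives $\Phi(p^\Gamma,0)\ge W/8-W/16$, and (9) gives $\Phi(p^\Gamma,e)\ge0$.

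This completes the induction. The matching upper bound is Theorem 1(d). □

## 7 Related Work, Conclusions and Future Work

We have determined the worst-case dependence on the horizon of cutting planes proofs with symmetric nogoods, for a fixed domain and without new variables. We have also shown that infinitely many intermediate growth rates occur. To our knowledge, these are the first tight bounds for this rule.

The closest work is that of Say et al. [18], from which we take the model, the rule and the pairing of inputs. Replicating learned clauses over time goes back to Shtrichman [20]. Romero, Schaub and Strauch [17] give conditions for its soundness in answer set programming and evaluate it experimentally. Symmetry as a proof rule was introduced for resolution by Krishnamurthy [16], and has been studied further by Arai and Urquhart [1] and recently by Gaevoy [11]. Dold et al. [7] certify optimal plans by pseudo-Boolean proofs with new variables and inductive invariants, to which our lower bounds do not apply. Semantic inferences are known to be stronger than syntactic ones [9]. Saturation needs its own treatment in our proofs because simulating it by division can be expensive [13].

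Several of our tools are standard. Repeated squaring of transition summaries is used in model checking [2], and the potentials in Theorem 1(b) come from the theory of optimal cycle means [15]. Strengthening an inequality one unit at a time, as in Lemma 1, appears in simulations of branching by cutting planes [10]. Protecting a fractional point by nearby points is the method of Chvátal, Cook and Hartmann [5] and Buresh-Oppenheim et al. [3]. Structured sets come from Göös et al. [14], and discarding a small set of points for each proof line follows Garg et al. [12]. The additional difficulty here is that one inference can have $H$ copies. Our arguments show that few of these copies need any repair, and control how the repairs spread between levels.

Theorems 1(c) and 3 show that one case split rule can reduce proof length from $\Theta(H/\log H)$ to $O(\log H)$. It would be useful to test this rule together with symmetric nogoods on trained networks. We have not shown that our list of growth rates is complete. It remains open whether a rate such as $\Theta(H^{2/3})$ occurs, and whether the rate of a given domain can be computed.
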